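# Cluster dynamics remove frustration up to the hexagon, and no further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster algorithms on signed graphs tend to freeze too much: two vertices share a cluster more often than their correlation warrants. Higher-order dynamics correct this inside a small bond, such as a triangle or a square, by making every connection probability equal to the absolute spin correlation.

We determine all the bonds for which this can be done. A graph admits such a dynamics for every choice of signed weights if and only if each of its blocks is an edge or a cycle of length at most six.

On these cycles we give an explicit reversible rule, valid for arbitrary weights and temperatures. On longer cycles it is impossible for some weights. On two adjacent triangles it is impossible even with disconnected clusters.

KEYWORDS: cluster Monte Carlo, signed graph, frustration, higher-order bond, Swendsen–Wang dynamics, connection probability.

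## 1 Introduction

A signed weighted graph describes which vertices prefer the same community and which prefer opposite ones. One way to find the communities is to sample the associated Gibbs distribution with a cluster algorithm [12] and estimate the spin correlations. When the signs conflict, the clusters become larger than the correlations justify [9].

The recent paper [1] addresses this with triangular bonds. On a triangle with arbitrary weights, its rule is designed so that

$$\mathbb P[x\leftrightarrow y]=\big|\mathbb E[\sigma_x\sigma_y]\big|\qquad\text{for all }x,y. \tag{1.1}$$

Larger bonds see more of the frustration, so one would like to continue in the same way.

**Problem setting.** We are given a finite graph, thought of as a single bond. We ask whether, for every choice of weights, some cluster dynamics preserves the Gibbs distribution and satisfies (1.1). Arbitrary weights are the relevant case, because sharing the energy of an edge among several bonds makes the weights unequal even if they start equal.

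**Contributions.**

(i) *Classification.* The answer is yes exactly when every block of the graph is an edge or a cycle of length at most six (Theorem 4.1).

(ii) *Sampler.* One formula gives the dynamics on all triangles, squares and pentagons (§3.2). A correction of it handles all hexagons (§3.3).

(iii) *Obstructions.* We exclude every other graph (§4.2), allowing the freezing rule to depend on the whole configuration. We also show that a single-cluster version of (1.1) survives on all outerplanar graphs (§4.3).

**Paper organization.** §2 gives the definitions and reviews earlier rules. §3 builds the dynamics on cycles. §4 contains the classification and §5 lists open questions. The longer proofs are in §6.

## 2 Preliminaries

### 2.1 Model definition

Let $G=(V,E)$ be a finite simple graph with non-zero real weights $(W_e)$. A configuration $\sigma\in\{-1,1\}^V$ *satisfies* $e=\{x,y\}$ if $W_e\sigma_x\sigma_y>0$. Write $S(\sigma)$ for the set of unsatisfied edges. The Gibbs distribution is

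$$\mu(\sigma)\propto\prod_{e\in S(\sigma)}e^{-|W_e|}.$$

We write $\langle\cdot\rangle$ for its expectation, and $\sigma_X=\prod_{x\in X}\sigma_x$. A cycle is *frustrated* if it has an odd number of negative weights. A *block* is a bridge or a maximal 2-connected subgraph.

### 2.2 Faithful cluster dynamics

A *cluster dynamics* moves from $\sigma$ to $\sigma'$ in two steps.

1. Draw a set of *frozen* edges from a law that may depend on $\sigma$ in any way. Its connected components, including isolated vertices, are the *clusters*.
2. Flip each cluster independently with probability $\frac12$.

We require that $\sigma\sim\mu$ imply $\sigma'\sim\mu$, and $\mathbb P$ refers to one step started from $\mu$. This includes all the bond dynamics of [1, 5]. A *non-local* cluster dynamics is defined in the same way, except that step 1 may produce any partition of $V$.

Averaging over the flips gives

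$$\langle\sigma_X\rangle=\mathbb E\big[\sigma_X\,\mathbf 1\{\text{every cluster contains an even number of points of }X\}\big]. \tag{2.1}$$

In particular, the *excess*

$$\Delta_{xy}=\mathbb P[x\leftrightarrow y]-|\langle\sigma_x\sigma_y\rangle|$$

is non-negative. It vanishes exactly when $\sigma_x\sigma_y$ is almost surely constant on $\{x\leftrightarrow y\}$.

**Definition 2.1 (Faithfulness).** *A dynamics is* faithful *if all its excesses vanish. A graph is* resolvable *if it has a faithful cluster dynamics for every choice of weights.*

Note that $\mathbb E[\sigma_x\sigma_y\sigma'_x\sigma'_y]=\mathbb P[x\leftrightarrow y]$. Thus, among cluster dynamics, a faithful one minimizes the one-step autocorrelations of all the observables $\sigma_x\sigma_y$ simultaneously.

### 2.3 Earlier faithful rules

Without frustration, the Swendsen–Wang dynamics is faithful [5, 6]. Kandel, Ben-Av and Domany (KBD) [8] introduced plaquette rules for the fully frustrated square lattice. Cataudella, Franzese, Nicodemi, Scala and Coniglio [3] proposed (1.1) on a small bond as the design principle behind such rules. Coddington and Han [4] constructed and tested plaquette rules for other frustrated models. The paper [1] treats triangles with arbitrary weights.

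Correlations can also be written as connection "probabilities" if negative bond weights are allowed, as in [2]. Here positivity is the whole difficulty. Our problem is a signed version of the existence question for the divide-and-color representations of Steif and Tykesson [10].

To our knowledge, earlier work contains neither a classification of the bonds allowing (1.1) nor faithful rules for general pentagons and hexagons.

## 3 Proposed method

Throughout this section, $G$ is a frustrated cycle.

### 3.1 From weights to lengths

Give each edge a length $\ell_e$ by $\tanh\ell_e=e^{-|W_e|}$, so that strong edges are short. Put $\ell(A)=\sum_{e\in A}\ell_e$, and let $u=\ell(E)/2$ be the half-perimeter.

The set $S(\sigma)$ has odd size, and each odd set comes from exactly two configurations. Its law is proportional to

$$m(S)=\prod_{e\in S}\sinh\ell_e\prod_{e\notin S}\cosh\ell_e,\qquad |S|\text{ odd}.$$

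An *arc* is a proper non-empty set of consecutive edges. We describe a dynamics by the set $R$ of edges it leaves unfrozen. A non-empty set $R$ is *admissible* if it meets every arc of length at least $u$. Supersets of admissible sets are admissible.

**Definition 3.1 (Cut rule).** *A real function $\rho$ on the non-empty subsets of $E$* represents *$m$ if*

$$\sum_{R\supseteq S}\rho(R)=m(S)\qquad\text{for every odd }S. \tag{3.1}$$

*It is a* cut rule *if it is also non-negative and supported on admissible sets.*

**Lemma 3.2.**

*(a) Given a cut rule, draw $R\supseteq S(\sigma)$ with probability $\rho(R)/m(S(\sigma))$ and freeze $E\setminus R$. This dynamics is reversible with respect to $\mu$ and faithful.*

*(b) If every edge is shorter than $u$ and a faithful cluster dynamics exists, then a cut rule exists.*

*Proof.* See §6.1. ∎

### 3.2 Cluster dynamics on a cycle with at most five edges

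Expanding the hyperbolic functions gives $m=m_1+m_3+m_5+\cdots$, where

$$m_k(S)=\frac1{k!}\sum\ell_{e_1}\cdots\ell_{e_k}.$$

The sum runs over the sequences $(e_1,\dots,e_k)$ whose edges of odd multiplicity are exactly those of $S$. We represent each $m_k$ separately.

*The first term.* Draw the cycle as a circle of perimeter $2u$. Let $x_{ij}=x_{ji}$ be the length of the set of points of edge $i$ whose antipode lies in edge $j$. Set

$$\rho_1(\{i,j\})=x_{ij}\qquad(\text{including }i=j),$$

and $\rho_1=0$ on larger sets. This cuts the circle along a random diameter, extending the zero-temperature KBD rule for the square.

*The other terms.* For odd $k\ge3$, put $g_k(t)=(2t_+)^k/k!$, where $t_+=\max(t,0)$, and

$$\rho_k(R)=2^{1-|R|}\sum_{A\subseteq R}(-1)^{|R\setminus A|}\,g_k\big(\ell(A)-u\big). \tag{3.2}$$

**Lemma 3.3.** *For every odd $k$, the function $\rho_k$ represents $m_k$ and is supported on admissible sets. Moreover, $\rho_k(R)\ge0$ whenever $|R|\le k+1$.*

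*Proof.* See §6.2. ∎

Let $\rho=\rho_1+\rho_3+\rho_5+\cdots$. No series is needed to compute it: $\rho-\rho_1$ is (3.2) with $g_k(t)$ replaced by $(\sinh2t-2t)_+$.

**Proposition 3.4.** *If $|E|\le5$, then $\rho$ is a cut rule.*

*Proof.* The only value that could be negative is $\rho_3(E)$ when $|E|=5$. Taking $S=E$ in the representation identity gives $\rho_3(E)=m_3(E)=0$. ∎

On a triangle with equal strengths, $\rho$ is the rule in the right half of Table 3.1 of [1].

### 3.3 Cluster dynamics on a hexagon

For $|E|=6$, the value $\rho(E)$ can be negative. Put

$$\tau=-\rho(E),\qquad\tau_3=-\rho_3(E),\qquad\eta=\min_e\ell_e.$$

**Lemma 3.5 (The deficit is small).** *We have $\tau_3\ge0$, and $\rho_3=\tau_3$ on every set of five edges. Hence $\rho(R)\ge0$ for $R\ne E$. Moreover, $\tau\le\min(\tau_3,\eta/16)$.*

*Proof.* See §6.3. ∎

We remove the deficit by adding functions that represent zero. Write $[R]$ for the function equal to $1$ at $R$ and $0$ elsewhere, and put

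$$Z=[E]-\sum_{i\in E}[E\setminus\{i\}].$$

Name the edges $a,b,c,d,e,f$ in any order. Let $H=\{c,d,e,f\}$ and $L=\{d,e,f\}$. Writing unions by juxtaposition, define

$$
\begin{aligned}
N_1&=Z+\tfrac23\sum_{|R|=4}[R]-\tfrac83\big([ab]+[cd]+[ef]\big),\\
N_2&=Z+\sum_{T\subset H,\,|T|=3}\big([aT]+[bT]\big)+2\sum_{i\in H}[abi]-4\big([ac]+[ad]+[be]+[bf]\big),\\
N_3&=Z+2[bL]+2[abc]+2\sum_{\{i,j\}\subset L}[acij]+2\sum_{i\in L}\big([abi]+[bci]-[aci]\big)-4[ac]-4\sum_{i\in L}[bi],\\
N'_i&=[abc]+[abi]+[aci]+[bci]-[abci]-2[ac]-2[bi]\qquad(i\in L).
\end{aligned}
$$

Each of $N_1,N_2,N_3$ raises the value at $E$ by one. The amounts removed from pairs will be supplied by $\rho_1$.

**Proposition 3.6.** *Every frustrated hexagon has a cut rule.*

*Proof.* See §6.4, which specifies the corrections to use. ∎

### 3.4 The complete algorithm

On a general graph, the rules combine as the triangles do in [1].

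1. Choose a family of cycles of length at most six, and split the weight of each edge among the chosen cycles containing it.
2. On each frustrated cycle, independently, freeze edges by its cut rule. Use the Swendsen–Wang rule on the other cycles and on the uncovered edges.
3. Flip the resulting clusters independently.

Given all the frozen sets, $\sigma$ is uniform among the configurations satisfying every frozen edge. Step 3 resamples this conditional law, so the chain is reversible [5]. Occasional edge-based steps ensure irreducibility. As with triangles, (1.1) holds for each bond taken on its own.

## 4 Results

### 4.1 The classification

**Theorem 4.1.** *A finite simple graph is resolvable if and only if each of its blocks is an edge or a cycle of length at most six.*

*Proof.* Suppose the blocks have this form, and run §3.4 with the cycles of $G$. Every path from $x$ to $y$ crosses the same blocks through the same cut vertices. Within each block, a frozen connection determines the relative sign of its endpoints. Hence $\sigma_x\sigma_y$ is constant on $\{x\leftrightarrow y\}$.

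Conversely, let $G$ be resolvable. By Proposition 4.2 below, every block is an edge or a cycle. The marginal of $\mu$ on a block is the Gibbs distribution of that block, and two of its vertices can be connected only through its own edges. A faithful dynamics on $G$ therefore induces one on each block. Proposition 4.3 then excludes the cycles of length at least seven. ∎

In particular, a face of the triangular, square or honeycomb grid is resolvable, while no bond containing all the edges of two adjacent faces is.

### 4.2 The two obstructions

**Proposition 4.2 (Two cycles sharing an edge).** *Suppose that some block of $G$ is neither an edge nor a cycle. Then there are weights for which every cluster dynamics, even a non-local one, has $\max_{x,y}\Delta_{xy}\ge1/33$.*

*Proof.* See §6.5. ∎

**Proposition 4.3 (Long cycles).** *No cycle of length $n\ge7$ is resolvable.*

*Proof.* See §6.6. ∎

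### 4.3 One cluster at a time

Wolff's algorithm [13] flips only the cluster of a chosen root. If we ask for (1.1) at the root alone, and allow its cluster to be disconnected, the class of graphs grows.

**Proposition 4.4.** *Let $G$ be outerplanar, with arbitrary weights, and let $r\in V$. There is a random set $C\ni r$, coupled with $\sigma\sim\mu$, such that flipping $C$ preserves the joint law of $(\sigma,C)$ and*

$$\mathbb P[x\in C]=|\langle\sigma_r\sigma_x\rangle|\qquad\text{for all }x.$$

*Proof.* See §6.7. ∎

This covers all cycles, and also two adjacent triangles.

## 5 Conclusion and discussion

The identity between connection and correlation extends from the triangle of [1] and the KBD square to all cycles with at most six edges. It extends to no other 2-connected bond with arbitrary weights. A general method for larger bonds must therefore accept a positive excess or change the kind of move it makes.

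These results concern the existence of faithful rules. We do not claim new mixing times or recovery thresholds.

**Future directions**

- *Non-local clusters on long cycles.* Proposition 4.3 uses the connectedness of clusters, while Proposition 4.2 does not. We do not know whether every weighted cycle has a faithful non-local dynamics.
- *Equal strengths.* Both counterexamples use unequal strengths. The classification for weights $\pm w$ remains open.

## 6 Appendix

For a function $h$ on odd subsets of $E$, write

$$\widehat h(A)=\sum_{S\text{ odd}}h(S)(-1)^{|S\setminus A|}.$$

This is a Fourier transform on $\{0,1\}^E$, so it determines $h$. Expanding the $k$-th power gives

$$\widehat m_k(A)=\frac{(2\ell(A)-2u)^k}{k!},\qquad\widehat m(A)=\sinh\big(2\ell(A)-2u\big). \tag{6.1}$$

Let $U_e$ be independent and uniform on $[0,\ell_e]$, and put $U_R=\sum_{e\in R}U_e$.

### 6.1 Proof of Lemma 3.2

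(a) The joint law of $(\sigma,R)$ is proportional to $\rho(R)\mathbf 1\{S(\sigma)\subseteq R\}$. Given $R$, the configuration is uniform among those satisfying all frozen edges. The flips resample this law, which proves reversibility.

A frozen arc is shorter than $u$, and at most one of the two arcs from $x$ to $y$ has this property. Since frozen edges are satisfied, $\sigma_x\sigma_y$ is constant on $\{x\leftrightarrow y\}$.

(b) Let $I$ be an arc with endpoints $x,y$. The variable $\chi_I=(-1)^{|S(\sigma)\cap I|}$ equals $\sigma_x\sigma_y$ up to a fixed sign. By (6.1),

$$\langle\chi_I\rangle=\frac{\sinh(2u-2\ell(I))}{\sinh2u}.$$

For a single edge this is positive, so faithfulness forces every frozen edge to be satisfied. The unfrozen set $R$ therefore contains $S(\sigma)$, and $S(\sigma')$ is a uniform odd subset of $R$. Since $\sigma'\sim\mu$, the function

$$R_0\longmapsto2^{1-|R_0|}\sinh(2u)\,\mathbb P[R=R_0]$$

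represents $m$.

If an arc $I$ is frozen with positive probability, then $\chi_I=1$ on that event. Faithfulness gives $\langle\chi_I\rangle=\mathbb P[x\leftrightarrow y]>0$, so $\ell(I)<u$. Hence $R$ is almost surely admissible. ∎

### 6.2 Proof of Lemma 3.3

For $k=1$, the representation identity is $\sum_jx_{ij}=\ell_i$. If $x_{ij}>0$, some interior point of $i$ is antipodal to an interior point of $j$. An arc of length at least $u$ contains one of these points, so $\{i,j\}$ is admissible.

Let $k\ge3$. If $\rho_k(R)\ne0$, then $\ell(R)>u$, so $R$ is admissible. For non-empty $R$,

$$\sum_{S\subseteq R,\ S\text{ odd}}(-1)^{|S\setminus A|}=2^{|R|-1}\big(\mathbf 1\{R\subseteq A\}-\mathbf 1\{R\subseteq E\setminus A\}\big).$$

By Möbius inversion in (3.2), the function represented by $\rho_k$ has transform

$$g_k(\ell(A)-u)-g_k(u-\ell(A))=\widehat m_k(A).$$

So it equals $m_k$.

Finally, for $|R|\le k$, the classical integral formula for iterated differences reads

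$$\sum_{A\subseteq R}(-1)^{|R\setminus A|}g_k(t+\ell(A))=\Big(\prod_{e\in R}\ell_e\Big)\,\mathbb E\,g_k^{(|R|)}(t+U_R). \tag{6.2}$$

The right side is non-negative and non-decreasing in $t$. The first property covers $|R|\le k$, and the second covers one further difference. ∎

### 6.3 Proof of Lemma 3.5

Let $\Pi=\prod_e\ell_e$, and let $p$ be the density of $U_E$. It is twice continuously differentiable, log-concave and symmetric about $u$, so its maximum is at $u$. Formula (6.2), with derivatives taken in the sense of distributions and moved onto $p$, gives

$$\rho_3(E)=\tfrac14\Pi\,p''(u),\qquad\rho_5(E)=\Pi\,p(u),\qquad\rho_7(E)=2\Pi\,\mathbb E|U_E-u|.$$

Thus $\tau_3\ge0$. For $|S|=5$, we have $\rho_3(S)+\rho_3(E)=m_3(S)=0$, so $\rho_3(S)=\tau_3$. All the other $\rho_k$ are non-negative. This gives $\rho(R)\ge0$ for $R\neq E$, and $\tau\le\tau_3$.

Since $p\le p(u)$, we have $\mathbb E|U_E-u|\ge1/(4p(u))$. Hence

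$$\rho_5(E)+\rho_7(E)\ge\Pi\Big(p(u)+\frac1{2p(u)}\Big)\ge\sqrt2\,\Pi.$$

Sort the lengths as $\ell_1\ge\dots\ge\ell_6=\eta$. Let $h$ be the maximum of the density of $U_3+U_4+U_5$. We use three bounds.

- We have $h\le1/\ell_3$.
- We have $\ell_3\ell_4\ell_5h\le\frac34\ell_3^2$, by comparison with the convolution of three indicators of length $\ell_3$.
- We have $-p''(u)\le2h/(\ell_1\ell_2)$. Indeed, $\ell_1\ell_2p''$ is a second difference of the density of $U_3+\dots+U_6$, which takes values in $[0,h]$.

Therefore

$$\frac\tau\eta\le\ell_3\ell_4\ell_5h\Big(\frac12-\frac{\sqrt2\,\ell_1\ell_2}{h}\Big)\le\frac34\ell_3^2\Big(\frac12-\sqrt2\,\ell_3^3\Big)_+\le\frac9{40}\,50^{-1/3}<\frac1{16}.$$

The maximum is attained at $\ell_3^3=1/(5\sqrt2)$, and the last inequality follows from $3.6^3<50$. ∎

### 6.4 Proof of Proposition 3.6

**Step 1: the corrections represent zero.** The sum of $Z$ over the supersets of $S$ is $0$, $-2$ or $-4$, according as $|S|$ is $5$, $3$ or $1$. In each of $N_1,N_2,N_3$, the other terms contribute $0$ when $|S|=5$ and $2$ when $|S|=3$. When $|S|=1$ they contribute $4$:

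| Function | Edge | Contribution |
|---|---|---|
| $N_1$ | any | $20/3-8/3$ |
| $N_2$ | $a,b$ | $4+8-8$ |
| $N_2$ | $c,d,e,f$ | $6+2-4$ |
| $N_3$ | $b$ | $2+2+12-12$ |
| $N_3$ | $a,c$ | $2+6+0-4$ |
| $N_3$ | $d,e,f$ | $2+4+2-4$ |

For $N'_i$, the sum is $1-1$ on each triple in $\{a,b,c,i\}$ and $3-1-2$ on each of these four edges.

In every correction, each set with a positive coefficient contains a pair with a negative coefficient. If those pairs have $x_{ij}>0$, the correction adds weight only to admissible sets.

**Step 2: reduction to a tie.** Call an arc of length exactly $u$ a *tie*. Suppose there is none, and let the length $t$ of a shortest edge vary while the others stay fixed. Let $t^-$ and $t^+$ be the nearest values below and above its current length at which a tie appears, with $t^-=0$ if there is none below. The value $t^+$ exists because this edge eventually becomes a tie by itself.

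The vector $(\cosh t,\sinh t)$ is a positive combination of its values at $t^-$ and $t^+$. So $m$ is a positive combination of the corresponding functions $m^-$ and $m^+$. An arc that is longer than half the perimeter at $t$ is at least half at $t^\pm$. Hence a set admissible at either endpoint is admissible at $t$. It suffices to find cut rules at the endpoints.

If some length is $0$, then $\rho_3(E)=0$ by (3.2). The same holds if some length is $u$: then $\rho_3(E)$ is built from fifth differences of $g_3$ on $[-u,0]$ and on $[0,u]$, and both vanish. In either case $\rho_3$ also vanishes on sets of five edges, so $\rho$ is a cut rule.

We may therefore assume that all lengths are positive and that a tie splits the edges as $3+3$ or $2+4$. By Lemma 3.5, we may also assume $0<\tau\le\eta/16$.

We shall raise the value at $E$ to $0$. By (3.1), each set $S$ of five edges then has value $m(S)>0$. It is admissible because every edge is shorter than $u$. Only sets with at most four edges need checking.

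Identify both halves of the circle with $[0,u]$ through the antipodal map. Then $x_{ij}$ is the length of the overlap of the intervals $i$ and $j$.

**Step 3: a $3+3$ tie.** Number the edges cyclically, with halves $(1,2,3)$ and $(4,5,6)$. Then $x_{14},x_{36}\ge\eta$.

If $x_{25}\ge\eta/2$, add $\tau N_1$ with the pairs $14,25,36$.

Otherwise neither of the intervals $2,5$ contains the other. Exchanging the halves if necessary, assume that $5$ starts and ends before $2$. Then

$$x_{15}=\ell_5-x_{25}>\eta/2,\qquad x_{26}=\ell_2-x_{25}>\eta/2.$$

Add $\tau N_2$ with $(a,b,c,d,e,f)=(1,6,4,5,2,3)$.

In both cases a pair loses at most $4\tau\le\eta/4$, so the result is a cut rule.

**Step 4: a $2+4$ tie.** Name the edges cyclically, with halves $(a,b)$ and $(c,d,e,f)$. Reversing the orientation if necessary, assume $\ell_a\le\ell_c+\ell_d$. Then

$$x_{ac},\,x_{be},\,x_{bf}\ge\eta,\qquad x_{ad}+x_{bd}=\ell_d\ge\eta.$$

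If $x_{ad}\ge\eta/2$, adding $\tau N_2$ gives a cut rule as before.

Suppose that $x_{ad}<\eta/2$. Then $x_{bd}>\eta/2$, and $\ell_a\le\ell_c+x_{ad}\le\ell_c+\ell_i$ for every $i\in L$. We claim that

$$\rho_3(aci)+\rho_3(abci)\ge2\tau_3\qquad(i\in L). \tag{6.3}$$

Let $j$ range over the two elements of $L\setminus\{i\}$. The sets of five or six edges containing a given triple have total $\rho_3$-value $2\tau_3$. Also, $\rho_3$ vanishes on the subsets of $H$, since $\ell(H)=u$. The representation identities at $aci$ and $cij$ thus read

$$
\begin{aligned}
\rho_3(aci)+\rho_3(abci)+\sum_j\rho_3(acij)+2\tau_3&=\ell_a\ell_c\ell_i,\\
\rho_3(acij)+\rho_3(bcij)+2\tau_3&=\ell_c\ell_i\ell_j.
\end{aligned}
$$

Since $\ell_b-u=-\ell_a$, formula (6.2) gives

$$\rho_3(bcij)=\ell_c\ell_i\ell_j\,\mathbb P[U_c+U_i+U_j>\ell_a].$$

Combining these identities,

$$\rho_3(aci)+\rho_3(abci)-2\tau_3=\ell_c\ell_i\Big(\ell_a-\sum_j\ell_j\,\mathbb P[U_c+U_i+U_j<\ell_a]\Big).$$

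Each of the two summands is at most $\mathbb E(\ell_a-U_c-U_i)_+$. The function $t\mapsto\mathbb E(t-U_c-U_i)_+$ is convex, and it equals $t/2$ at $t=0$ and at $t=\ell_c+\ell_i$. Each summand is therefore at most $\ell_a/2$, which proves (6.3).

Since $\tau\le\tau_3$, we get $\rho(aci)+\rho(abci)\ge2\tau$. Put $t_i=\min(\rho(abci),2\tau)$, and consider

$$\rho+\tau N_3+\sum_{i\in L}t_iN'_i.$$

Among sets with at most four edges, only the following can decrease.

- The value at $abci$ becomes $\rho(abci)-t_i\ge0$.
- The value at $aci$ becomes $\rho(aci)-2\tau+t_i\ge0$.
- The pair $ac$ loses $4\tau+2\sum_it_i\le16\tau\le\eta\le x_{ac}$.
- The pair $bi$ loses $4\tau+2t_i\le8\tau\le\eta/2\le x_{bi}$.

This is a cut rule. ∎

### 6.5 Proof of Proposition 4.2

Consider four spins $\sigma_a,\sigma_b,\sigma_x,\sigma_y$ with law

$$\frac1{16}\Big(1+\frac{\sigma_a\sigma_b}2\Big)\Big(1+\frac{\sigma_x(2\sigma_a-\sigma_b)}4\Big)\Big(1+\frac{\sigma_y(2\sigma_a-\sigma_b)}4\Big).$$

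The logarithm of a positive, flip-invariant function of three spins is a constant plus pair interactions. This is therefore a Gibbs distribution on the two triangles $abx$ and $aby$. Conditioning on $(\sigma_a,\sigma_b)$ gives

$$\langle\sigma_a\sigma_b\rangle=\tfrac12,\quad\langle\sigma_x\sigma_y\rangle=\tfrac3{16},\quad\langle\sigma_b\sigma_x\rangle=\langle\sigma_b\sigma_y\rangle=0,\quad\langle\sigma_a\sigma_b\sigma_x\sigma_y\rangle=-\tfrac3{32}. \tag{6.4}$$

A 2-connected graph other than a cycle contains two vertices $a,b$ joined by three internally disjoint paths. As $G$ is simple, two of these paths have interior vertices, say $x$ and $y$. Summing out the interior of a path leaves one effective edge, whose $\tanh(W/2)$ is the product of those along the path. We can thus realize the law above on this subgraph. Giving all other edges small non-zero weights, we approximate (6.4) as closely as we like.

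Now take any non-local cluster dynamics, and apply (2.1) with $X=\{a,b,x,y\}$. If the random variable there equals $-1$, one of four events occurs:

- $b\leftrightarrow x$;
- $b\leftrightarrow y$;
- $a\leftrightarrow b$ and $\sigma_a\sigma_b=-1$;
- $x\leftrightarrow y$ and $\sigma_x\sigma_y=-1$.

The last two have probabilities $\Delta_{ab}/2$ and $\Delta_{xy}/2$, because the corresponding correlations are positive. Hence

$$-\langle\sigma_a\sigma_b\sigma_x\sigma_y\rangle\le|\langle\sigma_b\sigma_x\rangle|+|\langle\sigma_b\sigma_y\rangle|+3\max\Delta.$$

With the values (6.4), this gives $\max\Delta\ge1/32$. A close enough approximation gives $1/33$. ∎

### 6.6 Proof of Proposition 4.3

Going around the cycle, take an edge $v$, a path $A$ of two edges, an edge $v'$, and a path $B$ of $n-4$ edges. For small $\varepsilon>0$, give $v$ and $v'$ length $\varepsilon^2$. Give each of $A$ and $B$ total length $\varepsilon$, shared equally among its edges. Choose the signs so that the cycle is frustrated.

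All edges are shorter than $u=\varepsilon+\varepsilon^2$. By Lemma 3.2(b), it suffices to show that there is no cut rule. Suppose that $\rho$ is one. For a set $R$, put $\alpha=|R\cap A|$, $\beta=|R\cap B|$ and

$$F(R)=\alpha\beta-2\binom\alpha2-2\binom\beta2.$$

Applying (3.1) to the triples containing $v$,

$$
\begin{aligned}
\sum_{R\ni v}\rho(R)F(R)&=\sum_{i\in A,\,j\in B}m(vij)-2\sum_{\{i,j\}\subseteq A}m(vij)-2\sum_{\{i,j\}\subseteq B}m(vij)\\
&=\varepsilon^4\Big(\frac1{n-4}-\frac12\Big)+O(\varepsilon^6).
\end{aligned}\tag{6.5}
$$

For $n\ge7$, the leading coefficient is negative.

The arcs $A\cup\{v'\}$ and $\{v'\}\cup B$ have length $u$. So an admissible $R$ avoiding $v'$ has $\alpha,\beta\ge1$, and then $F(R)<0$ forces $\alpha+\beta\ge4$.

Consequently, every admissible $R\ni v$ with $F(R)<0$ contains either five edges including $v$, or three edges including both $v$ and $v'$. These odd sets have $m$-values $O(\varepsilon^6)$ and $O(\varepsilon^5)$ respectively. By (3.1) and the non-negativity of $\rho$, the negative terms on the left of (6.5) have total size $O(\varepsilon^5)$. This contradicts (6.5) for small $\varepsilon$. ∎

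### 6.7 Proof of Proposition 4.4

After replacing some spins by their negatives, assume that $c_x=\langle\sigma_r\sigma_x\rangle\ge0$ for all $x$. Place the vertices on a circle so that the edges do not cross, and order them starting from $r$.

We use the theorem of Groeneveld, Boel and Kasteleyn [7]: in a planar Ising model without field, the correlation of an even number of cyclically ordered boundary spins is the Pfaffian of their pair correlations. The identity is analytic in the weights, so it holds for both signs. Expanding along the first row, for $X=\{x_1<\dots<x_k\}\subseteq V\setminus\{r\}$,

$$\langle\sigma_r\sigma_X\rangle=\sum_{j=1}^k(-1)^{j-1}c_{x_j}\langle\sigma_{X\setminus\{x_j\}}\rangle.$$

For even $k$, both sides vanish.

Let $D_xf$ be half the difference between the values of $f$ at $\sigma_x=1$ and $\sigma_x=-1$. Let $\sigma^{(x)}$ be $\sigma$ with all spins before $x$ flipped. By linearity, every function $f$ of the spins other than $r$ satisfies

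$$\langle\sigma_rf\rangle=\sum_{x\ne r}c_x\big\langle(D_xf)(\sigma^{(x)})\big\rangle.$$

This is non-negative when $f$ is increasing. So $\mu(\cdot\mid\sigma_r=1)$ stochastically dominates $\mu(\cdot\mid\sigma_r=-1)$. By Strassen's theorem [11], these laws have a coupling with $\sigma^+\ge\sigma^-$.

Let $C$ be the set where $\sigma^+$ and $\sigma^-$ differ, and let $\sigma$ be one of the two, chosen by a fair coin. Then $\sigma\sim\mu$, flipping $C$ exchanges the two choices, and

$$\mathbb P[x\in C]=\tfrac12\,\mathbb E[\sigma_x^+-\sigma_x^-]=c_x.\qquad∎$$
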